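\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\val{\textup{Val}}
\newcommand\sij{\sigma_{ij}}
\newcommand\sjj{\sigma_{jj}}
\newcommand\dd{\mathrm{d}}

\title{Extremal digraphs and the number of offset vectors of a differential-algebraic equation system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pryce, Nedialkov and Tan showed that a structurally well-posed differential-algebraic equation (DAE) system has finitely many normalised offset vectors precisely when it has one coarse block. This paper determines how large that finite number can be. For every size $n\ge3$ and every bound $s\ge1$ on the order of derivatives, the maximum is
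\[
 \max_{3\le m\le n}\ \sum_{j=0}^{ms}\binom{j+m-3}{m-3}(ms+1-j)^{n+1-m}.
\]
All signature matrices that attain it are identified: their graph is a directed cycle with one vertex replaced by parallel copies. The paper also gives sharp bounds in terms of the fine blocks and the degrees of freedom. With $q\ge2$ coarse blocks, the number of normalised offset vectors whose equation offsets are at most $t$ is asymptotic to $\gamma t^{q-1}$, and we give a formula and sharp bounds for $\gamma$.
\end{abstract}

\noindent{\bf Key words.} differential-algebraic equations, structural analysis, linear assignment problem, digraph, ear decomposition, alcoved polytope

\smallskip
\noindent{\bf AMS subject classifications.} 34A09, 65L80, 05C20, 05C35, 52B20

\section{Introduction}

In the paper \cite{PNT}, Pryce, Nedialkov and Tan study the set of all {\em offset vectors} that the $\Sigma$-method \cite{Pryce} can assign to a differential-algebraic equation system (DAE). Their concluding result \cite[Theorem 5.10]{PNT} concerns the number $N$ of normalised offset vectors of a structurally well-posed DAE. It says that $N=1$ if and only if there is one fine block, and that $N$ is finite if and only if there is one coarse block. The present paper replaces these two alternatives by sharp numerical bounds.

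An offset vector is an optimal integer solution of the dual of a linear assignment problem (LAP). It prescribes how often each equation is differentiated, and so defines a solution scheme. As \cite{PNT} points out, some numerical methods need offsets other than the smallest ones, and $N$ is the number of choices open to such a method. The finiteness proof in \cite{PNT} sums inequalities along paths. For a DAE of size $n$ with one coarse block and derivatives of order at most $s$, this argument gives $N\le((n-1)s+1)^n$.

\smallskip
Our main result, Theorem~\ref{th:main}, is the exact maximum $M(n,s)$ of $N$ over these DAEs, for all $n\ge1$ and $s\ge1$. For $n\ge3$ it is given by the formula in the abstract, and we describe all cases of equality. The extremal graph is a directed cycle of some length $m$, with one vertex replaced by $n+1-m$ parallel copies. For first-order systems, for instance, the plain cycle is best up to $n=8$ but not at $n=9$. As $n\to\infty$, uniformly in $s$, the best $m$ is asymptotic to $n/\log n$ and
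\[
 M(n,s)=\left((1+o(1))\,\frac{sn}{e\log n}\right)^{n-1}.
\]
Two more elementary results complete the picture. With one coarse block, $p$ fine blocks and $D$ structural degrees of freedom, $p\le N\le(D+1)^{p-1}$. With $q\ge2$ coarse blocks, the number of normalised offset vectors whose equation offsets are at most $t$ grows like $\gamma t^{q-1}$, where $(p-q+1)/(q-1)!\le\gamma\le q\,M(n-q+1,s)$. Each of these four bounds is attained.

\smallskip
Offsets have an older life as Jacobi's {\em canons}, see \cite{Ollivier}, and their block structure has since been used to repair failures of the $\Sigma$-method \cite{TNP}. Geometrically, the finite offset sets are the sets of lattice points of {\em alcoved polytopes} \cite{LP}, also called {\em polytropes} \cite{JL}. Brandenburg, Elia and Zhang \cite{BEZ} compute counting polynomials for such polytopes in low dimension. The polytopes in our extremal problem are polar to the edge polytopes of strongly connected digraphs, which are reflexive by Higashitani \cite{Higashitani} and Rietsch and Williams \cite{RW}. For the much larger class of polars of canonical Fano polytopes, Balletti, Kasprzyk and Nill \cite{BKN} found the maximum volume, which is doubly exponential in the dimension. We know of no earlier determination of the maximum lattice point count or volume in the digraph class. Both are obtained here.

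The proof borrows two familiar tools. One is the ear decomposition of a strongly connected digraph \cite{BG}. The other is symmetrisation in the manner of Zykov \cite{Zykov}, carried out by H\"older's inequality as in work on graph homomorphism counts \cite{Sidorenko,LM}. On its own, H\"older's inequality would compare a digraph with one that has a fractional number of ears. The new ingredient is an inequality between binomial coefficients, Theorem~\ref{th:interp}, which bounds that fractional count by an average over two actual digraphs.

\medskip
Section~\ref{sc:defs} fixes notation and lists what we use from \cite{PNT}. Section~\ref{sc:ineq} proves the binomial inequality. Section~\ref{sc:extremal} solves the extremal problem for digraphs, and Section~\ref{sc:offsets} applies the solution to offset vectors. Section~\ref{sc:concl} notes a geometric consequence and some questions that remain.

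\section{Structural analysis and graph definitions}\label{sc:defs}

A term appears in {\sl slanted font} where it is defined. Logarithms are natural.

\subsection{Signature matrix and offsets}

Take a DAE with $n$ equations in the variables $x_1,\ldots,x_n$. Its {\sl signature matrix} $\Sigma$ has as entry $\sij$ the highest order of derivative of $x_j$ in equation $i$, with $\sij=-\infty$ if $x_j$ is absent. The {\sl order} of $\Sigma$ is its largest entry.

A {\sl transversal} selects one position from each row and each column. One with the greatest sum of entries is a {\sl highest-value transversal} (HVT), and that sum is $\val(\Sigma)$, the number of {\sl structural degrees of freedom}. Throughout, $\Sigma$ is {\sl structurally well-posed}, meaning that $\val(\Sigma)$ is finite, and its columns are permuted to put a HVT on the diagonal.

An {\sl offset vector} is a pair $c,d\in\Z^n$ with $d_j-c_i\ge\sij$ for all $i,j$ and with equality on the diagonal. Since $d_j=c_j+\sjj$, we identify it with the vector $c$ of {\sl equation offsets}. Let $G(\Sigma)$ be the digraph on $\{1,\ldots,n\}$ with an edge $i\to j$ whenever $i\ne j$ and $\sij$ is finite. Then the offset vectors are the integer solutions of
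\begin{equation}\label{eq:offsets}
 c_j-c_i\ge\sij-\sjj\qquad\text{for each edge $i\to j$ of $G(\Sigma)$}.
\end{equation}
A {\sl shift} adds the same constant to every component. Each class of solutions under shifts has exactly one member with $\min_ic_i=0$, called {\sl normalised}. We write $N(\Sigma)$ for the number of normalised offset vectors. The {\sl slack} of an inequality such as \eqref{eq:offsets} is its left side minus its right side.

\subsection{Blocks and the fine-block graph}\label{ss:blocks}

Our digraphs have no loops or repeated edges. A digraph is {\sl strong} if each vertex can be reached from every other; a single vertex counts as strong.

The {\sl coarse blocks} are the strong components of $G(\Sigma)$. The {\sl fine blocks} $B_1,\ldots,B_p$ are the strong components of the spanning subgraph formed by the positions that lie on some HVT. This agrees with their definition by block-triangular form \cite[Theorem 4.5]{PNT}. Collapsing each fine block of $G(\Sigma)$ to a point gives the {\sl fine-block graph} (FBG), which is strong when there is one coarse block.

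Each fine block, taken as a signature matrix by itself, has a unique normalised offset vector \cite[Theorem 4.7]{PNT}. Together these form the {\sl local offsets} $\widehat c,\widehat d$. The edge $k\to l$ of the FBG has the {\sl weight}
\[
 W_{kl}=\max\{\,\sij-\widehat d_j+\widehat c_i\mid i\in B_k,\ j\in B_l\,\}.
\]
We use the following facts \cite[Theorems 5.1, 5.2 and 5.4]{PNT}.
\begin{enumerate}[({F}1)]
\item The offset vectors are exactly the vectors $c_i=\widehat c_i+K_l$ for $i\in B_l$, where $K\in\Z^p$ solves the {\sl block inequalities} $K_l-K_k\ge W_{kl}$, one for each edge of the FBG.
\item For any such $K$, the edges of the FBG that have zero slack contain no cycle.
\end{enumerate}

\subsection{Potentials, chains and fans}

Fix an integer $s\ge1$. A {\sl potential} on a digraph $G=(V,E)$ is a vector $\pi\in\Z^V$ such that
\begin{equation}\label{eq:potential}
 \pi_v-\pi_u\ge-s\qquad\text{for each edge $u\to v$}.
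\end{equation}
Let $X(G)$ be the set of potentials modulo shifts, and let $N_s(G)=|X(G)|$. If $G$ is strong then $N_s(G)$ is finite, as one sees by summing \eqref{eq:potential} along paths.

Let $a,b$ be vertices of a digraph $H$, possibly equal. We consider two ways to attach new vertices $v_1,\ldots,v_r$ with {\sl tail} $a$ and {\sl head} $b$. An {\sl $r$-chain} has the edges $a\to v_1\to\cdots\to v_r\to b$. An {\sl $r$-fan} has the edges $a\to v_i\to b$ for every $i$. If attaching one chain or fan with tail $a$ and head $b$ makes $H$ strong, then so does attaching any other in its place.

For a potential $\pi$ on $H$ put
\[
 y_{ab}(\pi)=\pi_b-\pi_a+2s+1,
\]
and for integer $r\ge1$ and real $y$ put
\begin{equation}\label{eq:w}
 w_r(y)=\begin{cases}\displaystyle\frac1{r!}\prod_{i=0}^{r-1}\bigl(y+(r-1)s+i\bigr)&\text{if $y>-(r-1)s$},\\[2ex] 0&\text{otherwise}.\end{cases}
\end{equation}
These functions are continuous, and $w_1(y)=\max(y,0)$.

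\begin{lemma}\label{lm:extend}
Let $\pi$ be a potential on $H$ and $y=y_{ab}(\pi)$. Then $\pi$ has $w_r(y)$ extensions to an $r$-chain with tail $a$ and head $b$, and $w_1(y)^r$ extensions to an $r$-fan.
\end{lemma}
\begin{proof}
An extension to the chain amounts to a choice of its $r+1$ slacks. These are non-negative integers with sum $\pi_b-\pi_a+(r+1)s=y+(r-1)s-1$, and \eqref{eq:w} counts such choices. A fan consists of $r$ independent $1$-chains.
\end{proof}

\section{Comparing chains with fans}\label{sc:ineq}

The quantity $w_r(y)^{1/r}$ measures the number of extensions per vertex of an $r$-chain. This section shows that a chain of intermediate length is dominated in this respect by a mixture of a fan and a longer chain. It is essential that the mixture does not depend on $y$.

\subsection{Crossing points}

For $y>0$ we have $w_r(y)=y^rP_r(1/y)$, where
\[
 P_r(z)=\frac1{r!}\prod_{i=0}^{r-1}\Bigl(1+\bigl((r-1)s+i\bigr)z\Bigr).
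\]
For $r\ge2$, the polynomial $P_r$ increases strictly on $[0,\infty)$ from $1/r!$ to $\infty$. Hence there is a unique {\sl crossing point} $\theta_r>0$ with $w_r(\theta_r)=\theta_r^r$. We have $w_r(y)>y^r$ for $0<y<\theta_r$, and $w_r(y)<y^r$ for $y>\theta_r$.

\begin{lemma}\label{lm:cross}
The crossing points satisfy $2s+1<\theta_2<\theta_3<\cdots$.
\end{lemma}
\begin{proof}
Fix a real $y\ge2s+1$ and define
\[
 \alpha_i=\frac{y-s+i}{s+1}\quad(0\le i\le s),\qquad
 \beta_i=\frac{y-s+i-1}{s}\quad(1\le i\le s).
\]
Since $\beta_i-\alpha_i=(y-2s+i-1)/(s(s+1))$, we have $1\le\alpha_0<\alpha_i<\beta_i$ for $1\le i\le s$. For integer $j\ge1$, cancelling factors in \eqref{eq:w} gives
\begin{align*}
 \rho_j:=\frac{w_{j+1}(y)}{y\,w_j(y)}
 &=\frac{\prod_{i=0}^{s}\bigl(j(s+1)+y-s+i\bigr)}{y\,(j+1)\prod_{i=1}^{s}\bigl(js+y-s+i-1\bigr)}\\
 &=\frac{1+j/\alpha_0}{1+j}\ \prod_{i=1}^s\frac{1+j/\alpha_i}{1+j/\beta_i}.
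\end{align*}
The derivative of $\log(1+j/\xi)$ with respect to $\xi$ is $-j/(\xi(j+\xi))$. Therefore
\begin{equation}\label{eq:integral}
 \frac{j+\alpha_0}{j}\,\log\rho_j
 =-\int_1^{\alpha_0}\frac{j+\alpha_0}{j+\xi}\,\frac{\dd\xi}{\xi}
 +\sum_{i=1}^s\int_{\alpha_i}^{\beta_i}\frac{j+\alpha_0}{j+\xi}\,\frac{\dd\xi}{\xi}.
\end{equation}
As $j$ grows, $(j+\alpha_0)/(j+\xi)$ decreases if $\xi<\alpha_0$ and increases strictly if $\xi>\alpha_0$. So the right side of \eqref{eq:integral} is strictly increasing in $j$. In particular, once some $\rho_j$ is at least $1$, all later ones exceed $1$.

Now $w_r(y)/y^r=\rho_1\cdots\rho_{r-1}$. If $y=2s+1$ then $\alpha_0=1$, so \eqref{eq:integral} shows that every $\rho_j>1$. Thus $\theta_r>2s+1$ for all $r\ge2$, and we may take $y=\theta_r$. For this $y$ we have $\rho_1\cdots\rho_{r-1}=1$, so one of these factors is at least $1$, whence $\rho_r>1$. This says $w_{r+1}(\theta_r)>\theta_r^{r+1}$, that is, $\theta_r<\theta_{r+1}$.
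\end{proof}

\subsection{The interpolation inequality}

\begin{theorem}\label{th:interp}
For integers $2\le r<R$ there is $\mu\in(0,1)$, depending only on $r$, $R$ and $s$, such that
\begin{equation}\label{eq:interp}
 w_r(y)^{R/r}\le(1-\mu)\,w_1(y)^R+\mu\,w_R(y)\qquad\text{for all real $y$},
\end{equation}
with strict inequality when $y>0$.
\end{theorem}
\begin{proof}
First let $R=r+1$. For $z>0$ put $f=P_r(z)^{(r+1)/r}$ and $g=P_{r+1}(z)$. Since $g'>0$, we may regard $f$ as a function of $g$. We claim this function is concave.

Let $\phi(a)=a/(1+az)$. It is increasing and concave in $a\ge0$, and $\partial\phi/\partial z=-\phi^2$. Define
\[
 A=\frac1r\sum_{i=0}^{r-1}\phi\bigl((r-1)s+i\bigr),\qquad
 B=\frac1{r+1}\sum_{i=0}^{r}\phi(rs+i),\qquad
 \phi^*=\phi(rs+r).
\]
With a prime for $\dd/\dd z$, we have $f'/f=(r+1)A$ and $g'/g=(r+1)B$, so $\dd f/\dd g=fA/(gB)$. A mean of squares is at least the square of the mean, so $A'\le-A^2$. Each value averaged in $B$ is at most $\phi^*$, so $B'\ge-\phi^*B$. Hence
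\begin{equation}\label{eq:logder}
 \Bigl(\log\frac{\dd f}{\dd g}\Bigr)'
 =(r+1)(A-B)+\frac{A'}A-\frac{B'}B
 \le(\phi^*-B)-r(B-A).
\end{equation}
Let $B^-$ be the mean of $\phi(rs+i-1)$ over $0\le i\le r$. Dropping its largest term lowers this mean, and $rs-1\ge(r-1)s$, so $0<A\le B^-<B$. For $b=rs+i$, monotonicity and concavity give
\[
 \phi^*-\phi(b)\le\phi(b+r)-\phi(b)\le r\bigl(\phi(b)-\phi(b-1)\bigr).
\]
Averaging over $i$ yields $\phi^*-B\le r(B-B^-)\le r(B-A)$. So \eqref{eq:logder} is at most $0$, which proves the claim.

At $z=1/\theta_{r+1}$ we have $g=1$, and $f$ takes a value $f_0<1$ by Lemma~\ref{lm:cross}. The slope there is $\mu=f_0A/B\in(0,1)$. A concave function lies below its tangent, so
\[
 f\le f_0+\mu(g-1)<1-\mu+\mu g\qquad\text{for all $z>0$}.
\]
Putting $z=1/y$ and multiplying by $y^{r+1}$ gives \eqref{eq:interp}, strictly, for $y>0$.

By continuity, the ratio $w_r(y)^{(r+1)/r}/w_{r+1}(y)$ is at most $\mu$ at $y=0$. For $y>-(r-1)s$ its logarithmic derivative is
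\[
 (r+1)\left(\frac1r\sum_{i=0}^{r-1}\frac1{y+(r-1)s+i}-\frac1{r+1}\sum_{i=0}^{r}\frac1{y+rs+i}\right)>0.
\]
So the ratio is at most $\mu$ for $-(r-1)s<y\le0$, which is \eqref{eq:interp} on that range. For smaller $y$ the left side of \eqref{eq:interp} is zero. This settles $R=r+1$.

For larger $R$ we use induction. Raise \eqref{eq:interp} to the power $(R+1)/R$ and use convexity of that power. Then apply the case just proved to the pair $R,R+1$, with constant $\nu$ say. This gives
\[
 w_r^{(R+1)/r}\le(1-\mu)w_1^{R+1}+\mu\,w_R^{(R+1)/R}\le(1-\mu\nu)w_1^{R+1}+\mu\nu\,w_{R+1},
\]
and the last step is strict for $y>0$.
\end{proof}

\section{The extremal digraphs}\label{sc:extremal}

Here \S\ref{ss:blowup} introduces a family of digraphs, \S\ref{ss:ears} proves that it contains every maximiser of $N_s$, and \S\ref{ss:growth} finds the growth of the maximum.

\subsection{Blown-up cycles}\label{ss:blowup}

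Let $3\le m\le n$. Take a simple path from $b$ to $a$ with $m-2$ edges, and attach an $(n+1-m)$-fan with tail $a$ and head $b$. The result is the {\sl blown-up cycle} $C_{n,m}$. It is strong and has $n$ vertices, and $C_{n,n}$ is the directed $n$-cycle.

Up to shift, a potential on the path is given by $m-2$ arbitrary non-negative slacks. There are $\binom{j+m-3}{m-3}$ choices with sum $j$, and each has $y_{ab}=ms+1-j$. So by Lemma~\ref{lm:extend},
\begin{equation}\label{eq:F}
 N_s(C_{n,m})=F(n,m,s):=\sum_{j=0}^{ms}\binom{j+m-3}{m-3}(ms+1-j)^{n+1-m}.
\end{equation}
Define
\begin{equation}\label{eq:M}
 M(1,s)=1,\qquad M(2,s)=2s+1,\qquad M(n,s)=\max_{3\le m\le n}F(n,m,s)\quad(n\ge3).
\end{equation}
An $m$ that attains this maximum is {\sl optimal} for $n$ and $s$.

\subsection{Ears}\label{ss:ears}

A strong digraph is {\sl extremal} if it maximises $N_s$ among strong digraphs with the same number of vertices. An {\sl ear} of $G$ is a nonempty vertex set $Q$ such that $G-Q$ is strong and $G$ is obtained from $G-Q$ by attaching $Q$ as a chain. Two ears are {\sl separate} if they are disjoint and neither contains the tail or head of the other.

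\begin{lemma}\label{lm:minimal}
Let $G'$ be a strong subgraph of an extremal digraph $G$.
\begin{enumerate}[(i)]
\item If $G'$ contains all vertices of $G$, then $G'=G$.
\item Otherwise $G$ has an ear that contains no vertex of $G'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Clearly $X(G)\subseteq X(G')$. Suppose $G'$ lacks an edge $u\to v$ of $G$. Give each vertex the value $-s$ times its distance from $u$ in $G'$. This is a potential $\pi$ on $G'$ with $\pi_v-\pi_u\le-2s$, so it is not one on $G$. Then $N_s(G')>N_s(G)$, a contradiction.

(ii) Among the strong subgraphs that contain $G'$ and miss some vertex of $G$, choose $G''$ with the most vertices. Take an edge from $G''$ to a vertex outside it, followed by a shortest path back to $G''$. This attaches a chain to $G''$. The result is strong, so it contains all vertices by the choice of $G''$, and equals $G$ by (i). The new vertices form the required ear.
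\end{proof}

\begin{lemma}\label{lm:twoears}
Any two separate ears of an extremal digraph are single vertices. They have the same tail $a$ and the same head $b$, and $a\ne b$.
\end{lemma}
\begin{proof}
Let $G$ be extremal and $N^*=N_s(G)$. For $i=1,2$ let the ear $Q_i$ have $r_i$ vertices, tail $a_i$ and head $b_i$. Put $R=r_1+r_2$ and $H=G-Q_1-Q_2$. As the ears are separate, $H$ contains their tails and heads. Write $y_i=y_{a_ib_i}(\pi)$. All sums below are over $\pi\in X(H)$. This set may be infinite, but the terms are non-negative.

Form $G_i^{\rm ch}$ and $G_i^{\rm fan}$ from $H$ by attaching an $R$-chain and an $R$-fan respectively, with tail $a_i$ and head $b_i$. Attaching $Q_i$ to $H$ gives the strong digraph $G-Q_{3-i}$, so $G_i^{\rm ch}$ and $G_i^{\rm fan}$ are strong too. They have as many vertices as $G$. By Lemma~\ref{lm:extend} and extremality,
\begin{equation}\label{eq:compete}
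 \sum w_R(y_i)=N_s(G_i^{\rm ch})\le N^*,\qquad
 \sum w_1(y_i)^R=N_s(G_i^{\rm fan})\le N^*.
\end{equation}
Let $S_i=\sum w_{r_i}(y_i)^{R/r_i}$. If $r_i=1$ then $S_i\le N^*$ by \eqref{eq:compete}. If $r_i\ge2$ then $S_i<N^*$ by \eqref{eq:compete} and Theorem~\ref{th:interp}; the inequality is strict because the zero potential has $y_i=2s+1>0$. On the other hand, H\"older's inequality gives
\[
 N^*=\sum w_{r_1}(y_1)\,w_{r_2}(y_2)\le S_1^{r_1/R}S_2^{r_2/R}.
\]
Hence $r_1=r_2=1$ and $S_1=S_2=N^*$. It follows that
\[
 \sum\bigl(w_1(y_1)-w_1(y_2)\bigr)^2=S_1+S_2-2N^*=0,
\]
so $w_1(y_1)=w_1(y_2)$ for every potential on $H$. The indicator vector of any one vertex of $H$ is a potential with $y_1,y_2>0$. So the linear forms $\pi_{b_1}-\pi_{a_1}$ and $\pi_{b_2}-\pi_{a_2}$ agree on a basis, and are equal.

If $a_1=b_1$, then $y_1=2s+1$ for every $\pi$. By Lemma~\ref{lm:cross}, $w_2(2s+1)>(2s+1)^2$, so $N_s(G_1^{\rm ch})>N_s(G_1^{\rm fan})=S_1=N^*$, contradicting \eqref{eq:compete}. Thus $a_1\ne b_1$, and equality of the two forms gives $a_1=a_2$ and $b_1=b_2$.
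\end{proof}

\begin{theorem}\label{th:digraph}
For all $n\ge1$ and $s\ge1$, the maximum of $N_s(G)$ over strong digraphs $G$ with $n$ vertices is $M(n,s)$. For $n\ge3$ the maximisers are, up to isomorphism, exactly the $C_{n,m}$ with $m$ optimal.
\end{theorem}
\begin{proof}
For $n=1$ and $n=2$ there is only one strong digraph, and its count is $1$ and $2s+1$ respectively. Let $n\ge3$ and let $G$ be extremal. By \eqref{eq:F} it suffices to show that $G$ is a blown-up cycle.

Applying Lemma~\ref{lm:minimal}(ii) to a single vertex gives an ear $Q$, with tail $a$ and head $b$ say. Choose a simple path $P$ from $b$ to $a$ in the strong digraph $G-Q$; it has length zero if $a=b$. Every neighbour of a vertex of $Q$ lies in $Q\cup\{a,b\}$. Hence any ear that avoids both $P$ and $Q$ is separate from $Q$.

Suppose $|Q|\ge2$. By Lemma~\ref{lm:twoears} there is no such ear. By Lemma~\ref{lm:minimal}, the cycle formed by $P$ and $Q$ is all of $G$, so $G$ is $C_{n,n}$.

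Suppose $|Q|=1$. Let $T$ be the set of vertices $v$ off $P$ whose incident edges are exactly $a\to v$ and $v\to b$. Then $Q\subseteq T$, and $P$ with the fan $T$ is a strong subgraph $G'$. An ear avoiding $G'$ would be separate from $Q$, so by Lemma~\ref{lm:twoears} it would be a vertex of $T$, which is absurd. Hence $G=G'$ by Lemma~\ref{lm:minimal}. If $a=b$, then two of the $n-1\ge2$ vertices of $T$ are separate ears whose tail equals their head, contrary to Lemma~\ref{lm:twoears}. So $P$ has at least one edge, and $G$ is a blown-up cycle.
\end{proof}

\subsection{Growth of the maximum}\label{ss:growth}

\begin{theorem}\label{th:growth}
As $n\to\infty$, uniformly in $s\ge1$,
\[
 M(n,s)^{1/(n-1)}=(1+o(1))\,\frac{sn}{e\log n},
\]
and every optimal $m$ is $(1+o(1))\,n/\log n$.
\end{theorem}
\begin{proof}
Write $k=n+1-m$ and $\Lambda(m)=\log\bigl(F(n,m,s)/s^{n-1}\bigr)$, and note that $k+m-2=n-1$. The binomial coefficients in \eqref{eq:F} with $j\le J$ sum to $\binom{J+m-2}{m-2}=\prod_{i=1}^{m-2}(J+i)/i$.

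For a lower bound, put $\varepsilon=1/\log n$ and keep the terms with $j\le\lfloor\varepsilon ms\rfloor$. This gives
\[
 F(n,m,s)\ge(\varepsilon s)^{m-2}\bigl((1-\varepsilon)ms\bigr)^k.
\]
Taking $m=\lceil n/\log n\rceil$ we obtain
\begin{equation}\label{eq:lower}
 \max_m\Lambda(m)\ge n\log\frac n{\log n}-n-o(n).
\end{equation}

For an upper bound, $F(n,m,s)\le\binom{ms+m-2}{m-2}(ms+1)^k\le s^{n-1}4^m(m+1)^k$, so
\begin{equation}\label{eq:upper}
 \Lambda(m)\le(n+2)\log(m+1)-(m+1)\log\frac{m+1}4.
\end{equation}
Let $m$ be optimal and write $m+1=\kappa n/\log n$. The subtracted term in \eqref{eq:upper} is non-negative, so \eqref{eq:lower} forces $\kappa>1/\log n$ for large $n$. Then $\log((m+1)/4)=(1+o(1))\log n$, and \eqref{eq:upper} becomes
\[
 \Lambda(m)\le n\log\frac n{\log n}+n(\log\kappa'-\kappa')+o(n),\qquad\text{where $\kappa'=(1+o(1))\kappa$}.
\]
The concave function $\log\kappa'-\kappa'$ has maximum $-1$, attained only at $\kappa'=1$. Comparison with \eqref{eq:lower} proves both assertions. None of the error bounds depends on $s$.
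\end{proof}

\section{The number of normalised offsets}\label{sc:offsets}

We return to a structurally well-posed signature matrix with a HVT on its diagonal.

\subsection{One coarse block}

\begin{theorem}\label{th:main}
Let $\Sigma$ have size $n$, order at most $s$ where $s\ge1$, and one coarse block.
\begin{enumerate}[(i)]
\item $N(\Sigma)\le M(n,s)$, and for every $n$ and $s$ some such $\Sigma$ attains this bound.
\item For $n\ge3$, equality holds if and only if every diagonal entry of $\Sigma$ is $s$, every other finite entry is $0$, and $G(\Sigma)$ is isomorphic to $C_{n,m}$ with $m$ optimal.
\item If $\Sigma$ has $p$ fine blocks and $h\ge1$ is an integer such that all weights of the FBG are at least $-h$, then $N(\Sigma)\le M(p,h)$. This applies whenever $h\ge\max_j\widehat d_j$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) On each edge $\sij-\sjj\ge-s$. So by \eqref{eq:offsets} every offset vector is a potential on the strong digraph $G(\Sigma)$, and Theorem~\ref{th:digraph} gives
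\begin{equation}\label{eq:chain}
 N(\Sigma)\le N_s(G(\Sigma))\le M(n,s).
\end{equation}
Conversely, for any strong digraph $G$ on $\{1,\ldots,n\}$ consider the system
\begin{equation}\label{eq:ode}
 x_i^{(s)}=\sum_{j\,:\,i\to j}x_j,\qquad i=1,\ldots,n.
\end{equation}
Its signature matrix has $s$ on the diagonal, which is a HVT, and $0$ at the edges of $G$. For this matrix \eqref{eq:offsets} is the same as \eqref{eq:potential}. An extremal $G$ therefore gives equality.

(ii) Sufficiency was just shown. If equality holds throughout \eqref{eq:chain}, then $G(\Sigma)$ is as stated by Theorem~\ref{th:digraph}, and every potential satisfies \eqref{eq:offsets}. Given an edge $i\to j$, use the potential equal to $s$ at $i$ and $0$ elsewhere. It gives $-s\ge\sij-\sjj$, so $\sij=0$ and $\sjj=s$. Every $j$ has an incoming edge, so this determines all the finite entries.

(iii) By (F1), $N(\Sigma)$ counts the solutions $K$ of the block inequalities modulo shifts. Each is a potential on the FBG, with $h$ in place of $s$, so Theorem~\ref{th:digraph} applies. Finally $W_{kl}\ge-\max_j\widehat d_j$, because $\widehat c_i$ and the finite $\sij$ are non-negative.
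\end{proof}

The System Jacobian of \eqref{eq:ode}, for the offsets $c=0$, is the identity. So the maximum is the same if one admits only DAEs on which the $\Sigma$-method succeeds.

\begin{example}
For first-order systems, \eqref{eq:M} gives these values.
\[
\begin{array}{r|rrrrrrrr}
 n&3&4&5&6&7&8&9&10\\\hline
 M(n,1)&10&35&126&462&1716&6435&26265&126378\\
 \text{optimal }m&3&4&5&6&7&8&4&5
\end{array}
\]
At $n=9$ the plain cycle gives $\binom{17}{8}=24310$. It is beaten by
\[
 x_1'=x_2,\qquad x_2'=x_3,\qquad x_3'=x_4+\cdots+x_9,\qquad x_i'=x_1\quad(4\le i\le9),
\]
which has $5^6+2\cdot4^6+3\cdot3^6+4\cdot2^6+5=26265$ normalised offset vectors.
\end{example}

The next result sharpens the statement that $N(\Sigma)=1$ exactly when $p=1$. In the language of \cite{LP}, its lower bound counts the vertices of one alcove.

\begin{theorem}\label{th:fine}
Let $\Sigma$ have one coarse block and $p$ fine blocks, and let $D=\val(\Sigma)$. Then
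\[
 p\le N(\Sigma)\le(D+1)^{p-1}.
\]
For $p\ge2$, we have $N(\Sigma)=p$ if and only if the FBG has a cycle of total weight $-1$ that visits each vertex exactly once. Both bounds are attained for every $p\ge2$ and $D\ge1$.
\end{theorem}
\begin{proof}
Take an integer solution $K$ of the block inequalities; one exists by LAP duality and (F1). By (F2) we can number the fine blocks so that each edge $k\to l$ of zero slack has $k<l$. For $j=1,\ldots,p$ form $K^{(j)}$ by adding $1$ to every $K_l$ with $l>j$. A slack falls only on an edge $k\to l$ with $k>l$, and then only by $1$. So the $K^{(j)}$ are solutions. They are distinct modulo shifts, whence $N(\Sigma)\ge p$.

Suppose a cycle as described exists. Its $p$ slacks are non-negative integers with sum $1$, and they determine a solution up to shift. So $N(\Sigma)\le p$.

Conversely let $N(\Sigma)=p\ge2$. The real solutions whose first component is $K_1$ form a bounded polyhedron. Its vertices are integral, as the incidence matrix of a digraph is totally unimodular \cite{Schrijver}. It is therefore the convex hull of the $K^{(j)}$, namely the $(p-1)$-dimensional simplex
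\[
 \{\,K+\xi\mid 0=\xi_1\le\xi_2\le\cdots\le\xi_p\le\xi_1+1\,\}.
\]
Each of its $p$ facets must come from a block inequality. So the FBG has edges $l\to l+1$ of weight $K_{l+1}-K_l$ for $l<p$, and an edge $p\to1$ of weight $K_1-K_p-1$. These weights sum to $-1$.

For the upper bound, note that every edge of $G(\Sigma)$ lies on a simple cycle. Round such a cycle the slacks of \eqref{eq:offsets} sum to $\sum(\sjj-\sij)\le D$. So each slack lies in $\{0,\ldots,D\}$. Choose $p-1$ edges of $G(\Sigma)$ that, ignoring direction, join the fine blocks into a tree. By (F1) their slacks determine an offset vector up to shift, so $N(\Sigma)\le(D+1)^{p-1}$.

For sharpness take $n=p$, with $\sigma_{11}=D$ and $\sjj=0$ for $j\ge2$. If the other finite entries are $\sigma_{p1}=D-1$ and $\sigma_{j,j+1}=0$ for $j<p$, then \eqref{eq:offsets} is a single cycle with total slack $1$, and $N(\Sigma)=p$. If instead they are $\sigma_{1j}=\sigma_{j1}=0$ for $j\ge2$, then \eqref{eq:offsets} reads $0\le c_j-c_1\le D$, and $N(\Sigma)=(D+1)^{p-1}$. In both cases the diagonal is the only HVT, so there are $p$ fine blocks.
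\end{proof}

\subsection{Several coarse blocks}

Now let there be $q\ge2$ coarse blocks, with diagonal submatrices $\Sigma_1,\ldots,\Sigma_q$. The off-diagonal positions of a finite transversal form cycles of $G(\Sigma)$, so they lie within these submatrices. Hence the HVTs of $\Sigma$ are the unions of HVTs of the $\Sigma_a$, and its fine blocks are those of the $\Sigma_a$.

Let $\tau$ be the number of orderings of the coarse blocks in which every edge between blocks goes forward. These are the orderings that put $\Sigma$ in upper block-triangular form. For integer $t\ge0$, let $N(\Sigma;t)$ be the number of normalised offset vectors with $\max_ic_i\le t$.

\begin{theorem}\label{th:coarse}
Let $\Sigma$ have size $n$, order at most $s$ where $s\ge1$, $p$ fine blocks and $q\ge2$ coarse blocks. As $t\to\infty$ with $\Sigma$ fixed,
\[
 N(\Sigma;t)=\gamma\,t^{q-1}+O(t^{q-2}),\qquad\text{where}\quad
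 \gamma=\frac{\tau\,N(\Sigma_1)\cdots N(\Sigma_q)}{(q-1)!}.
\]
Moreover
\[
 \frac{p-q+1}{(q-1)!}\le\gamma\le q\,M(n-q+1,s).
\]
The lower bound is attained for all $p\ge q\ge2$, and the upper bound for all $n\ge q\ge2$ and $s\ge1$.
\end{theorem}
\begin{proof}
On coarse block $a$, an offset vector $c$ is uniquely a normalised offset vector $c^{(a)}$ of $\Sigma_a$ shifted by an integer $h_a$, and $\min_ic_i=\min_ah_a$. Fix one of the $N(\Sigma_1)\cdots N(\Sigma_q)$ choices of the $c^{(a)}$. We must count the $h\in\{0,\ldots,t\}^q$ with minimum $0$ that satisfy two kinds of condition. Each edge from block $a$ to a different block $b$ puts a constant lower bound on $h_b-h_a$. Each block $a$ puts a constant lower bound on $t-h_a$. Let $L$ bound the absolute values of all these constants.

Of the $h\in\{0,\ldots,t\}^q$ with minimum $0$, all but $O(t^{q-2})$ have entries that are more than $L$ apart and at most $t-L$. Such an $h$ satisfies the conditions exactly when listing the blocks by increasing $h_a$ gives one of the $\tau$ orderings. Each ordering of the blocks comes from $\binom t{q-1}$ vectors $h$ with distinct entries. So the count is $\tau\binom t{q-1}+O(t^{q-2})$, which gives the formula for $\gamma$.

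Let $\Sigma_a$ have $p_a$ fine blocks. Then $\tau\ge1$, and $\prod_aN(\Sigma_a)\ge\prod_ap_a\ge p-q+1$ by Theorem~\ref{th:fine}. For equality, take one coarse block with $p-q+1$ fine blocks that attains the lower bound of that theorem. Add $q-1$ blocks of size $1$, and link the $q$ blocks in a directed path so that $\tau=1$.

Identifying a vertex of one strong digraph with a vertex of another gives a strong digraph, and multiplies the values of $N_s$. So Theorem~\ref{th:digraph} implies $M(n_1,s)M(n_2,s)\le M(n_1+n_2-1,s)$. With Theorem~\ref{th:main} this gives $\prod_aN(\Sigma_a)\le M(n-q+1,s)$. Also $\tau\le q!$. For equality, take $\Sigma$ block-diagonal, with one extremal block of size $n-q+1$ and $q-1$ blocks of size $1$.
\end{proof}

\begin{example}
The modified two-pendula system of \cite[Example 5.1]{PNT} has $p=4$, $q=2$ and $\tau=1$. One coarse block is a single fine block. The other consists of three fine blocks on a cycle with weights $0$, $2$ and $-3$, so it has three normalised offset vectors by Theorem~\ref{th:fine}. Thus $\gamma=3$, the least value possible for this $p$ and $q$. This accounts for the three one-parameter families of offsets found there by inspection.
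\end{example}

\section{Conclusion}\label{sc:concl}

\subsection{A geometric consequence}

For a strong digraph $G$ with $n$ vertices, let $\mathcal P_G$ be the polytope of real solutions of \eqref{eq:potential} with $s=1$, taken modulo shifts. This is the polar of the edge polytope of \cite{Higashitani,RW}, and $N_s(G)$ counts the lattice points of $s\mathcal P_G$. Its {\sl normalised volume} is $(n-1)!\lim_{s\to\infty}N_s(G)/s^{n-1}$.

\begin{corollary}
For $n\ge3$, the largest normalised volume of $\mathcal P_G$ over strong digraphs with $n$ vertices is $\max_{3\le m\le n}m^{n-1}(n+1-m)!$.
\end{corollary}
\begin{proof}
As $s\to\infty$, \eqref{eq:F} gives
\[
 \frac{F(n,m,s)}{s^{n-1}}\to\int_0^m\frac{\xi^{m-3}(m-\xi)^{n+1-m}}{(m-3)!}\,\dd\xi=\frac{m^{n-1}(n+1-m)!}{(n-1)!}.
\]
Now pass to the limit in Theorem~\ref{th:digraph}.
\end{proof}

A similar division of the dimension, with one part of order $n/\log n$, occurs in Debarre's examples of toric Fano manifolds of large degree \cite{Debarre}.

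\subsection{Remaining questions}

The value $M(n,s)$ is the largest of $n-2$ explicit sums, but we have located the optimal $m$ in general only asymptotically. It would also be useful to know the maximum of $N(\Sigma)$ when each diagonal entry is prescribed separately, as in a system with given numbers of differential and algebraic variables. Lemma~\ref{lm:twoears} treats all vertices alike and does not cover that problem.

\end{document}
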